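# The size of the reduced system in interior-point methods for bound-constrained convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ek and Forsgren approximate the Newton direction of an interior-point method by solving a reduced system in the variables estimated to be inactive. Their analysis is asymptotic in the barrier parameter. We ask how large this system has to be over the whole run. For convex quadratic problems in $n$ variables, the answer is governed by $k$, the largest expected number of inactive variables at the solution when Gaussian noise is added to the linear term. On the ordinary barrier trajectory, systems of order $\tilde O(\sqrt{nk})$ suffice, and this is sharp up to logarithmic factors. On a weighted trajectory, order $\tilde O(k)$ suffices, and the number of iterations falls from $O(\sqrt n\log(1/\varepsilon))$ to $\tilde O(\sqrt k\log(1/\varepsilon))$. The method adds no noise and does not need to know $k$. Neither strict complementarity nor a bound on the condition number is assumed. The number $k$ never exceeds the rank of the Hessian and can be exponentially smaller.

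**Keywords:** interior-point methods, bound-constrained optimization, reduced Newton system, leverage scores, iteration complexity.

## 1 Introduction

We consider the problem
$$
\text{minimize }\ f(x)=\tfrac12x^THx+c^Tx\qquad\text{subject to }\ l\le x\le u, \tag{QP}
$$
where $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. The special case $x\ge0$ is called (P). A variable is *inactive* if it lies strictly between its bounds.

Ek and Forsgren [1] treat the variables estimated to be active by an explicit formula, and factorize only the remaining block of the Newton matrix. Under strict complementarity and for a small barrier parameter $\mu$, this block has one row for each inactive variable at the solution. Before that stage it can be much larger. On their test problem `TORSION5`, with 5184 variables, its average order is 0 at $\mu=1$, 5083 at $\mu=10^{-5}$ and 960 at $\mu=10^{-10}$. Can a count of inactive variables control the size of the system at every $\mu$? Can it also replace $n$ in the number of iterations?

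The usual bound for (QP) is $O(\sqrt n\log(1/\varepsilon))$ Newton systems of order $n$, e.g., [2, 3]. Smaller systems arise in constraint reduction, e.g., [4], in methods for Hessians of low rank, e.g., [5, 6], and in random sampling of constraints [7]. The global size guarantees that we know for these approaches involve the rank or the dimension. For linear programs, Lee and Sidford [8] reduced the iteration count to $\tilde O(\sqrt{\mathrm{rank}}\,\log(1/\varepsilon))$; see also [9]. Nyström approximations adapt to the effective dimension of a given matrix [10, 11] and have been used in interior-point methods [12], but they do not say how large that dimension becomes along the trajectory. Closest in spirit is the work of Pilanci and Wainwright [13]. They compress a factor of $H$ to a size set by the Gaussian width of the transformed tangent cone at the solution. This size ignores the multipliers and is of order $n$ already for $H=I$.

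Our bounds use a different quantity. Perturb $c$ by a Gaussian vector with covariance $\sigma^2H$, and let $k(\sigma)$ be the expected number of inactive variables at the new solution. For a least squares problem, this amounts to adding white noise to the observations. Put $k=\max\{1,\sup_\sigma k(\sigma)\}$. We prove two results.

- On the ordinary barrier trajectory of (P), reduced systems of order $\tilde O(\sqrt{nk})$ always suffice and are sometimes necessary (Theorem 3.3).
- A randomized method on a weighted trajectory solves (QP) with finite bounds in $\tilde O(\sqrt k\log(1/\varepsilon))$ iterations. It factorizes only diagonally shifted principal submatrices of $H$ of order $\tilde O(k)$ (Theorem 4.5).

The main new step is Proposition 3.2, which bounds the effective dimension of a Newton matrix by means of $k(\sigma)$. The technique for maintaining the weights is adapted from earlier work. The trigonometric barrier, the mixed norm and the exponential potential come from [8], and the tilted leverage scores and modified Newton equation come from [9].

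Section 2 collects definitions and known tools. Section 3 studies the reduced system, Section 4 gives the method and its complexity, and Section 5 concludes. Appendix A.1 treats (P) and gives a bound in terms of the unperturbed solution.

## 2 Background

Products, quotients and functions of vectors are taken componentwise, and $e$ is the vector of ones. An unmarked norm is Euclidean, and $\langle p,q\rangle_w=\sum_iw_ip_iq_i$ has the associated norm $\|\cdot\|_w$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors that are displayed in the theorems. Arithmetic and elementary functions are exact.

We write $H=B^TB$, where $B$ has at most $n$ rows and has columns $b_i$. This factor is used only in the analysis.

**Assumption 1.** We have $n\ge2$, $H\ne0$ and $l<u$, every variable has a finite bound, and (QP) has a minimizer $x^*$, with value $f^*$.

Every feasible $x$ satisfies $f(x)\ge f^*+\frac12\|B(x-x^*)\|^2$. Hence, for any $\sigma>0$ and $\xi$, the *perturbed objective* $f(x)-\sigma\xi^TBx$ is bounded below on the feasible set. Being quadratic, it attains its minimum there.

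**Definition 2.1** (Expected number of inactive variables). Let $\xi$ be standard Gaussian. Then $k(\sigma)$ is the expected number of inactive variables at a perturbed minimizer with the fewest inactive variables, and
$$
V(\sigma)=f^*-\mathbb E\min_{l\le x\le u}\{f(x)-\sigma\xi^TBx\}.
$$

Both quantities are independent of the choice of $B$ and invariant under translation and scaling of the variables. The first identity below is the degrees-of-freedom formula of Meyer and Woodroofe [14], stated in our setting.

**Lemma 2.2.** *Under Assumption 1, $y=Bx$ is the same for all perturbed minimizers $x$, and*
$$
\mathbb E[\xi^Ty]=\sigma k(\sigma),\qquad V(\sigma)\le\sigma^2k(\sigma),\qquad k(\sigma)\le\operatorname{rank}H .
$$

*Proof.* The optimality conditions for $\xi$ and $\xi'$ give $\|y-y'\|^2\le\sigma(\xi-\xi')^T(y-y')$. So $y$ is a well-defined Lipschitz function of $\xi$.

Fix a face of the feasible set, with inactive set $\mathcal I$. Those $\xi$ for which a minimizer lies in the relative interior of this face form a convex set, since the optimality conditions are linear in $(x,\xi)$. On this set, $y$ lies in a fixed translate of $\operatorname{range}B_{\mathcal I}$ and satisfies $B_{\mathcal I}^T(y-\sigma\xi)=-c_{\mathcal I}$. Thus $y$ is a constant plus the orthogonal projection of $\sigma\xi$ onto that range. The boundaries of these finitely many convex sets have measure zero. Almost everywhere, therefore, $\operatorname{div}y=\sigma\operatorname{rank}B_{\mathcal I}$ for the inactive set $\mathcal I$ of any minimizer.

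At a minimizer with the fewest inactive variables, $B_{\mathcal I}$ has independent columns. Otherwise one could move along a null vector, at constant objective value, until a bound is reached. This gives the third claim. Stein's identity $\mathbb E[\xi^Ty]=\mathbb E\operatorname{div}y$ for Lipschitz maps [15] gives the first. The second follows because the perturbed minimum is at least $f^*-\sigma\xi^Ty$. ∎

**Definition 2.3** (Ridge leverage scores [10]). For $t>0$ and $T=\operatorname{diag}(t)$, let
$$
M=I+BTB^T,\qquad \ell_i(t)=t_ib_i^TM^{-1}b_i,\qquad \tau(t)=\ell(t)+e/n .
$$
The *effective dimension* is $d(t)=\sum_i\ell_i(t)=\operatorname{tr}(I-M^{-1})$.

The scores are the diagonal of $P=T^{1/2}B^TM^{-1}BT^{1/2}$, and $0\preceq P\preceq I$. Directly from the definition, for $C\ge1$,
$$
t/C\le t'\le Ct\quad\Longrightarrow\quad \ell(t')\le C^2\ell(t). \tag{1}
$$

**Lemma 2.4** (cf. [8, 9]). *Let $D$ be the Jacobian of $\ln\tau$ with respect to $\ln t$. For $0\le\kappa\le\frac12$ and every $v$,*
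$$
\|(D-\kappa I)v\|_\tau\le(1-\kappa)\|v\|_\tau,\qquad \|(D-\kappa I)v\|_\infty\le(1-\kappa)\|v\|_\infty+\|v\|_\tau .
$$

*Proof.* Differentiation gives $D=\operatorname{diag}(\tau)^{-1}(\operatorname{diag}(\ell)-P\circ P)$, where $\circ$ is the entrywise product. We have $P\circ P\succeq0$ and $\sum_jP_{ij}^2\le\ell_i$. So $D$ is self-adjoint for $\langle\cdot,\cdot\rangle_\tau$ with spectrum in $[0,1]$, which proves the first bound. For the second, use $|\ell_i/\tau_i-\kappa|\le1-\kappa$ and
$$
\sum_jP_{ij}^2|v_j|\le\sqrt{\ell_i}\sum_j|P_{ij}|\sqrt{\ell_j}\,|v_j|\le\ell_i\|v\|_\tau. \qquad∎
$$

For a set $\mathcal I$ and numbers $\phi_i\in(0,1]$, put
$$
\tilde M=I+\sum_{i\in\mathcal I}(t_i/\phi_i)\,b_ib_i^T .
$$

**Lemma 2.5** (cf. [10, 11]). *Let $N>0$ and $0<\eta\le1$. Put each index $i$ in $\mathcal I$ independently with probability $\phi_i\ge\min\{1,N\ell_i(t)\}$. Then*
$$
(1-\eta)M\preceq\tilde M\preceq(1+\eta)M \tag{2}
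$$
*with probability at least $1-2n\exp(-N\eta^2/3)$.*

*Proof.* The matrix $M^{-1/2}(\tilde M-M)M^{-1/2}$ is a sum of independent, symmetric, mean-zero terms of norm at most $1/N$. Their expected squares sum to at most $I/N$. By the matrix Bernstein inequality [16, Theorem 1.4], its norm exceeds $\eta$ with probability at most $2n\exp\big(-N\eta^2/(2+2\eta/3)\big)$. ∎

## 3 Approximate solutions

We first relate the size of the reduced system to $d(t)$, and then relate $d(t)$ to $k(\sigma)$.

### 3.1 Full approximate solution

After the multipliers are eliminated, a Newton system has the form
$$
(H+T^{-1})\Delta x=g. \tag{3}
$$
Given a partition $(\mathcal A,\mathcal I)$ and numbers $\phi_i\in(0,1]$, define an approximate solution by
$$
\Delta x_{\mathcal A}=(tg)_{\mathcal A},\qquad
\big(H_{\mathcal I\mathcal I}+\operatorname{diag}(\phi/t)_{\mathcal I\mathcal I}\big)\Delta x_{\mathcal I}=(\phi g)_{\mathcal I}-H_{\mathcal I\mathcal A}\Delta x_{\mathcal A}. \tag{4}
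$$
For (P), take $\lambda=\nabla f(x)$, $t=x/\lambda$, $g=\mu/x-\lambda$ and $\phi=e$. Then (4) is the complementarity-based full approximate solution of [1]. The factors $\phi_i$ let one retained variable stand in for several omitted ones.

A *pass* applies (4) to the current residual of (3) and adds the result to the current approximation, starting from zero. Let $g^{(J)}$ be the residual after $J$ passes. All passes share one factorization.

**Proposition 3.1.**

*(i) If $\phi\ge e/n$ and (2) holds with $\eta\le\frac13$, then $\|T^{1/2}g^{(J)}\|\le3n2^{-J}\|T^{1/2}g\|$ for every $g$.*

*(ii) If more than $|\mathcal I|$ eigenvalues of $M$ are at least 4, then for every $\phi$ the passes diverge for some $g$.*

*Proof.* Let $\Omega$ be diagonal, with entries $1/\phi_i$ on $\mathcal I$ and zero on $\mathcal A$. Then (4) reads $(\Omega H+T^{-1})\Delta x=g$. With $y=B\Delta x$, it follows that
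$$
\tilde My=BTg,\qquad g^{(1)}=(\Omega-I)B^Ty,\qquad BTg^{(1)}=(I-M\tilde M^{-1})BTg .
$$

(i) Put $[g]=\|M^{-1/2}BTg\|\le\|T^{1/2}g\|$. The eigenvalues of $M^{1/2}\tilde M^{-1}M^{1/2}$ lie in $[\frac34,\frac32]$. Hence $[g^{(1)}]\le\frac12[g]$ and $\|T^{1/2}g^{(1)}\|\le n\|M^{1/2}y\|\le\frac32n[g]$. Apply the first estimate $J-1$ times and the second once.

(ii) Some $z\ne0$ is orthogonal to all $b_i$, $i\in\mathcal I$, and satisfies $z^TMz\ge4\|z\|^2=4z^T\tilde Mz$. So $I-M\tilde M^{-1}$ has an eigenvalue at most $-3$. Its eigenvector lies in $\operatorname{range}(\tilde M-M)\subseteq\operatorname{range}B$, and therefore equals $BTg$ for some $g$. ∎

### 3.2 Size of the reduced system

A large effective dimension means that there is room to move in many directions. If this happens at a nearly optimal point, then noise in the objective can be exploited, so that $V(\sigma)$ is large. From now on, $L=\sqrt{2\ln(24n)}$.

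**Proposition 3.2.** *Under Assumption 1, let $x$ be feasible, and let $t>0$ and the scalar $s>0$ satisfy*
$$
Ls\sqrt{t_i\ell_i(t)}\le\min\{x_i-l_i,\;u_i-x_i\},\qquad i=1,\dots,n. \tag{5}
$$
*Then, for every $\sigma>0$,*
$$
\tfrac12s(\sigma-s)\,d(t)\le f(x)-f^*+V(\sigma). \tag{6}
$$

*Proof.* Put $Q=I-M^{-1}$ and $d=d(t)=\operatorname{tr}Q$. Let $z=sTB^TM^{-1}\xi$, so that $Bz=sQ\xi$. Since $M\succeq I$, the Gaussian variable $z_i$ has variance $s^2t_i^2b_i^TM^{-2}b_i\le s^2t_i\ell_i$.

Let $\mathcal E$ be the event that both $x+z$ and $x-z$ are feasible. By (5), it fails with probability at most $2n\exp(-L^2/2)=1/12$. The point $x'=x+\mathbf 1_{\mathcal E}z$ is always feasible, and it has mean $x$ by symmetry. Therefore
$$
\mathbb Ef(x')\le f(x)+\tfrac12s^2\operatorname{tr}Q^2\le f(x)+\tfrac12s^2d .
$$
Moreover, $\mathbb E(\xi^TQ\xi)^2=d^2+2\operatorname{tr}Q^2\le3d^2$. The Cauchy–Schwarz inequality gives
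$$
\mathbb E[\xi^TBx']=s\,\mathbb E[\mathbf 1_{\mathcal E}\,\xi^TQ\xi]\ge s\big(d-\sqrt{3d^2/12}\big)=\tfrac12sd .
$$
Insert these two estimates into $f^*-V(\sigma)\le\mathbb E[f(x')-\sigma\xi^TBx']$. ∎

The ordinary barrier trajectory of (P) consists of the points with $x>0$, $\lambda=\nabla f(x)$ and $x\lambda=\mu e$. Its Newton matrix has $t=x/\lambda=x^2/\mu$.

**Theorem 3.3.**

*(i) Under Assumption 1, at every point of the barrier trajectory of (P) there are $\mathcal I$ and $\phi$, with $|\mathcal I|=O(\sqrt{nk}\log^{3/2}n)$, to which Proposition 3.1(i) applies.*

*(ii) For all positive integers $m$ and $j$, there is an instance of (P) with $n=64m^2j$ and $k=O(j\log n)$ that has the following property. For every $\mu>0$, every $\phi$ and every $\mathcal I$ with $|\mathcal I|<\sqrt{nj}/8$, the passes diverge for some $g$.*

*Proof.* (i) Condition (5) holds with $s=\sqrt\mu/L$, and $f(x)-f^*\le n\mu$. Take $\sigma=2\sqrt{n\mu/k}\ge2s$. Then (6) and Lemma 2.2 give $s\sigma d(t)/4\le5n\mu$, that is, $d(t)\le10L\sqrt{nk}$.

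Apply Lemma 2.5 with $\eta=\frac13$, $N=27\ln(12n)$ and $\phi_i=\min\{1,N\tau_i\}$. Then (2) has probability at least $5/6$. By Markov's inequality, $|\mathcal I|\le2N(d(t)+1)$ has probability at least $1/2$. Some outcome satisfies both.

(ii) Let $j=1$ first. Split $x$ into $x'\in\mathbb R^m$ and $x''\in\mathbb R^{n-m}$, with sums $X'$ and $X''$. Take
$$
c=0,\qquad Bx=(x',\,X',\,X'',\,X'-X'').
$$
For $x\ge0$ we have $\|Bx\|_1\le4\|Bx\|$. Complementarity in the perturbed problem gives $\|y\|^2=\sigma\xi^Ty\le4\sigma\|\xi\|_\infty\|y\|$. By Lemma 2.2, $k(\sigma)\le16\,\mathbb E\|\xi\|_\infty^2=O(\log n)$.

The gradient has blocks $x'+(2X'-X'')e$ and $(2X''-X')e$. The barrier function is strictly convex and coercive on $x>0$, so its minimizer is unique, and $x'=ae$ by symmetry. The second block gives $X''(2X''-X')=(n-m)\mu$, whence $X''^2\ge(n-m)\mu/2$. Positivity of the first block gives $(2m+1)a>X''$. Thus, for $i\le m$,
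$$
t_i=\frac{a^2}{\mu}>\frac{n-m}{2(2m+1)^2}>3 .
$$
The leading $m\times m$ block of $H$ dominates $I$, so $M$ has $m$ eigenvalues that are at least 4.

For general $j$, take the direct sum of $j$ copies. This multiplies both $k(\sigma)$ and the eigenvalue count by $j$. Since $mj=\sqrt{nj}/8$, Proposition 3.1(ii) completes the proof. ∎

The dependence on $n$ comes from the gap $n\mu$ in (6). If the barrier weights sum to about $d(t)$ instead of $n$, the gap can be absorbed into the left-hand side. The next section arranges this.

## 4 Complexity results

### 4.1 A weighted trajectory

In this section all bounds are finite. After translation and scaling, $u=-l=\frac\pi2e$. We use the barrier function $f(x)-\mu\sum_iw_i\ln\cos x_i$. Note that $\cos x_i$ is at most the distance from $x_i$ to its nearest bound.

Fix a sufficiently small absolute constant $c_0>0$, and set
$$
\alpha=\frac1{4\ln(4n)},\qquad\theta=c_0\alpha,\qquad\beta=\frac{\ln(10n^2/\theta)}\theta,\qquad\eta=\frac\theta\beta\le\theta^2 .
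$$
Up to the end of Proposition 4.4, the constants in $O(\cdot)$ do not depend on $c_0$. For an interior point $x$, weights $w>0$ and $\mu>0$, define
$$
r=\frac{\cos x\,\nabla f(x)}{\mu w}+\sin x,\qquad t=\frac{\cos^2x}{\mu w^{1+\alpha}},\qquad\zeta=\ln\frac w{\tau(t)},\qquad W=e^Tw .
$$
The vector $r$ is the scaled gradient of the barrier function, and $\zeta$ measures how far the weights are from the leverage scores. Let $\|v\|_{\rm mix}=\max\{\|v\|_\infty,\|v\|_w/\theta\}$, with dual norm $\|\cdot\|_*$.

**Definition 4.1** (Centered triple). The triple $(x,w,\mu)$ is *centered* if
$$
\|r\|_{\rm mix}\le\theta\eta\qquad\text{and}\qquad\Psi(\zeta):=\sum_i\cosh(\beta\zeta_i)\le5n^2/\theta .
$$

For a centered triple, $\|\zeta\|_\infty\le\theta$. Consequently,
$$
\ell(t)\le2w,\qquad\frac1{2n}\le w_i\le4,\qquad\frac12\le w_i^\alpha\le2,\qquad\frac12\le W\le2(d(t)+1)\le4n. \tag{7}
$$

**Proposition 4.2.** *Let $(x,w,\mu)$ be centered, and put $\sigma_\mu=33L\sqrt\mu$. Then*
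$$
f(x)-f^*\le2\mu W\qquad\text{and}\qquad W\le4+\frac{V(\sigma_\mu)}{2\mu}\le4+545L^2k(\sigma_\mu). \tag{8}
$$

*Proof.* By convexity,
$$
f(x)-f^*\le\mu\sum_iw_i\,\frac{(\sin x_i-r_i)(x_i^*-x_i)}{\cos x_i}.
$$
We show that each fraction is at most 2. We have $|r_i|\le\frac14$, and by symmetry we may assume $x_i\ge0$. If $\sin x_i\ge r_i$, then $x_i^*-x_i\le\frac\pi2-x_i\le\frac\pi2\cos x_i$, so the fraction is at most $5\pi/8$. Otherwise $0\le\sin x_i<r_i\le\frac14$, and the fraction is at most $\pi/\sqrt{15}$.

By (7), condition (5) holds with $s=\sqrt\mu/(2L)$. Also $\frac12s(\sigma_\mu-s)\ge8\mu$. Hence (6) gives
$$
8\mu d(t)\le2\mu W+V(\sigma_\mu)\le4\mu(d(t)+1)+V(\sigma_\mu).
$$
So $d(t)\le1+V(\sigma_\mu)/(4\mu)$. Now use (7) and Lemma 2.2. ∎

Thus a triple that is centered automatically has small total weight. It remains to stay centered while $\mu$ decreases, using only reduced systems.

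### 4.2 The method

**Algorithm 1.** The input includes an accuracy $\varepsilon>0$ and a failure probability $\delta\in(0,1)$. Start from
$$
x=0,\qquad w=e/n,\qquad\mu=\frac{2n^2\Gamma}{\theta^2\eta},\qquad\text{where }\Gamma=\max_i\max\{|c_i|,H_{ii}\}.
$$
For $j=1,2,\dots$, as long as $2\mu W>\varepsilon$, perform the following steps.

1. *Estimate the inactive set.* Let $N=3\eta^{-2}\ln(10nj^2/\delta)$. Put each $i$ in $\mathcal I$ independently with probability $\phi_i=\min\{1,32Nw_i\}$.

2. *Choose a correction of the weights.* Compute
$$
\tilde\ell_i=t_i\Big(H_{ii}-H_{i\mathcal I}\big(H_{\mathcal I\mathcal I}+\operatorname{diag}(\phi/t)_{\mathcal I\mathcal I}\big)^{-1}H_{\mathcal Ii}\Big),\qquad\tilde\zeta=\ln\frac w{\tilde\ell+e/n},\qquad\psi=\sinh(\beta\tilde\zeta).
$$
Let $a$ minimize $\psi^Ta$ subject to $\|a\|_{\rm mix}\le\eta$.

3. *Compute the direction.* Put
$$
\gamma=-\sin x,\qquad\chi=e-\frac{2\alpha\gamma^2}{1+\alpha},\qquad h=\frac{\gamma a}{1+\alpha}-r,\qquad t'=\frac{\cos^2x}{\chi\mu w}.
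$$
Obtain $\Delta x$ from $J=\lceil\log_2(15n^2/\eta)\rceil$ passes of (4), with $t'$ in place of $t$ and $g=\mu wh/\cos x$.

4. *Update.* With $p=\Delta x/\cos x$, $\omega=(a+2\alpha\gamma p)/(1+\alpha)$ and $\nu=\theta^2\eta/\sqrt W$, set
$$
x^+=x+\Delta x,\qquad\mu^+=\mu\exp(-\nu),\qquad w^+=w\exp(\omega+\nu e).
$$

The vector $a$ is a multiple of $-\psi/w$ clipped to $[-\eta,\eta]$, and it can be found by sorting. An iteration requires two Cholesky factorizations of order $|\mathcal I|$, $O(\log n)$ products with $H$, and $\tilde O(n|\mathcal I|^2+n)$ further operations.

For a direction $\Delta x$, write $p=\Delta x/\cos x$ and $q=\cos x\,(H\Delta x)/(\mu w)$. Then
$$
\langle p,q\rangle_w=\Delta x^TH\Delta x/\mu\ge0,
$$
and the system that step 3 solves approximately is $\chi p+q=h$. Note that $\frac12\le\frac{1-\alpha}{1+\alpha}\le\chi_i\le1$.

**Lemma 4.3.** *At a centered triple, suppose that $\chi p+q=h'$ for some vector $h'$. Then $\|q\|_\infty=O(\|h'\|_w)$ and $\|p\|_{\rm mix}=O(\|h'\|_{\rm mix})$.*

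*Proof.* The inner product with $p$ gives $\|p\|_w\le2\|h'\|_w$, and hence $\|q\|_w\le3\|h'\|_w$. With $y=B\Delta x$ we have $t_i(b_i^Ty)^2=\mu w_i^{1-\alpha}q_i^2$. The Cauchy–Schwarz inequality $t_i(b_i^Ty)^2\le\ell_i\,y^TMy$ thus becomes
$$
w_i^{1-\alpha}q_i^2\le\ell_i\Big(\langle p,q\rangle_w+\sum_jw_j^{1-\alpha}q_j^2\Big).
$$
By (7), $\|q\|_\infty=O(\|h'\|_w)$. Finally, $\|p\|_\infty\le2(\|h'\|_\infty+\|q\|_\infty)$. ∎

**Proposition 4.4.** *Suppose that $(x,w,\mu)$ is centered and that the set $\mathcal I$ of step 1 satisfies (2) for both $t$ and $t'$. Then $(x^+,w^+,\mu^+)$ is centered.*

*Proof.* In this proof, a vector written as $O(\theta\eta)$ has mixed norm of that order.

*Accuracy of steps 2 and 3.* The Woodbury formula gives $\tilde\ell_i=t_ib_i^T\tilde M^{-1}b_i$, so $\|\tilde\zeta-\zeta\|_\infty\le2\eta$. Write the computed direction as $\chi p+q=h-\rho$. We have $\phi\ge e/n$ and $\|h\|_w\le2\theta\eta$. Proposition 3.1(i) gives $\|\rho\|_w\le5n2^{-J}\|h\|_w$. Since $w_i\ge1/(2n)$, the choice of $J$ yields $\|\rho\|_{\rm mix}\le\eta^2$.

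By Lemma 4.3, $p$ and $\omega$ have mixed norm $O(\eta)$. In particular, $x^+$ is interior.

*The scaled gradient.* The definitions of $\chi$ and $\omega$ give $p+q=\gamma\omega-r-\rho$. Hence
$$
\frac{\cos x\,\nabla f(x^+)}{\mu w}=r+\gamma+q=\gamma(e+\omega)-p-\rho .
$$
We also have $\mu^+w^+=\mu w\exp\omega$ and, componentwise,
$$
\frac{\cos x^+}{\cos x}=e+\gamma p+O(p^2),\qquad\sin x^+=-\gamma+(e-\gamma^2)p+O(p^2). \tag{9}
$$
When these are inserted into the definition of $r^+$, the terms of order zero and one in $(p,\omega)$ cancel. Thus $|r_i^+|=O(p_i^2+\omega_i^2+|\rho_i|)$. As $w^+\le2w$, the new mixed norm of $r^+$ is $O(\eta^2)$, which is at most $\theta\eta$ for small $c_0$.

*The change in $t$.* Put $v=2(1-\alpha)\gamma p-a$. We claim that
$$
\|v\|_{\rm mix}\le(1+O(\theta))\eta. \tag{10}
$$
Let $(p^0,q^0)$ be the exact solution for the right-hand side $\gamma a/(1+\alpha)$, and let $v^0=2(1-\alpha)\gamma p^0-a$. Lemma 4.3, applied to $-r-\rho$, gives $v=v^0+O(\theta\eta)$.

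The inner product of the equation with $p^0$ shows that $\langle\gamma a,p^0\rangle_w\ge(1-\alpha)\|p^0\|_w^2$. Therefore
$$
\|v^0\|_w^2=\|a\|_w^2-4(1-\alpha)\langle\gamma a,p^0\rangle_w+4(1-\alpha)^2\|\gamma p^0\|_w^2\le\|a\|_w^2 .
$$
Eliminating $p^0$ instead gives
$$
v^0=\Big(\frac{2(1-\alpha)\gamma^2}{(1+\alpha)\chi}-e\Big)a-\frac{2(1-\alpha)\gamma}\chi\,q^0 .
$$
The coefficients of $a$ lie in $[-1,1]$, and $\|q^0\|_\infty=O(\|a\|_w)=O(\theta\eta)$. This proves (10).

Direct substitution gives
$$
2\gamma p-(1+\alpha)\omega=v,\qquad\omega=\frac a{1-\alpha^2}+\kappa v,\qquad\text{where }\kappa=\frac\alpha{1-\alpha^2}\in[\alpha,\tfrac12].
$$
Since $\nu e=O(\theta\eta)$, it follows from (9) that
$$
\hat v:=\ln t^+-\ln t=2\ln\frac{\cos x^+}{\cos x}-(1+\alpha)\omega-\alpha\nu e=v+O(\theta\eta).
$$

*The change in $\zeta$.* For $0\le s\le1$, let $D_s$ be the Jacobian of Lemma 2.4 at $t\exp(s\hat v)$. Then
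$$
\zeta^+-\zeta=\omega+\nu e-\int_0^1D_s\hat v\,ds=\frac a{1-\alpha^2}-\int_0^1(D_s-\kappa I)\hat v\,ds+O(\theta\eta).
$$
By (1) and $\|\zeta\|_\infty\le\theta$, every ratio $\tau_i(t\exp(s\hat v))/w_i$ is $1+O(\theta)$. Lemma 2.4 and (10) therefore give
$$
\zeta^+-\zeta=\frac a{1-\alpha^2}+z,\qquad\|z\|_{\rm mix}\le(1-\alpha+O(\theta))\eta. \tag{11}
$$

*The potential.* By the mean value theorem, $\Psi(\zeta^+)-\Psi(\zeta)=\beta\bar\psi^T(\zeta^+-\zeta)$, where $\bar\psi=\sinh(\beta\bar\zeta)$ for some $\bar\zeta$ between $\zeta$ and $\zeta^+$. Since $\beta\|\bar\zeta-\tilde\zeta\|_\infty=O(\theta)$, we have $|\bar\psi_i-\psi_i|=O(\theta)(|\psi_i|+1)$. Using $\psi^Ta=-\eta\|\psi\|_*$, (11) and $\beta\eta=\theta$, we obtain
$$
\Psi(\zeta^+)-\Psi(\zeta)\le\theta\big(-(\alpha-O(\theta))\|\psi\|_*+O(\theta n)\big).
$$
Each coordinate vector has mixed norm at most $2/\theta$, so $\|\psi\|_*\ge\theta\|\psi\|_\infty/2$. For small $c_0$ it follows that
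$$
\Psi(\zeta^+)-\Psi(\zeta)\le\theta^2\big(-\tfrac\alpha4\|\psi\|_\infty+O(n)\big). \tag{12}
$$
If $\Psi(\zeta)\le4n^2/\theta$, then (12) gives $\Psi(\zeta^+)\le5n^2/\theta$. Otherwise some $\cosh(\beta\zeta_i)$ exceeds $4n/\theta$, and hence $\|\psi\|_\infty\ge n/\theta$. The bracket in (12) is then at most $-n/(4c_0)+O(n)$, which is negative for small $c_0$. In both cases $\Psi(\zeta^+)\le5n^2/\theta$. ∎

Let $\Delta_f$ be the difference between the largest and smallest feasible values of $f$.

**Theorem 4.5.** *Under Assumption 1, let all bounds be finite and let $0<\varepsilon\le\Delta_f$. With probability at least $1-\delta$, the following statements hold for Algorithm 1.*

*(i) Every iterate is centered. In iteration $j$, with barrier parameter $\mu$,*
$$
W=O\big(1+k(\sigma_\mu)\log n\big),\qquad|\mathcal I|=O\big(W\log^6n\,\log(nj/\delta)\big).
$$

*(ii) If $W\le\bar W$ in all iterations performed, then the algorithm returns a feasible $x$ with $f(x)-f^*\le\varepsilon$ after $O\big(\sqrt{\bar W}\log^5n\,\log(n\Delta_f/\varepsilon)\big)$ iterations.*

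*In particular, the algorithm stops after*
$$
O\big(\sqrt k\,\log^{11/2}n\,\log(n\Delta_f/\varepsilon)\big)
$$
*iterations, and the matrices factorized in iteration $j$ have order $O\big(k\log^7n\,\log(nj/\delta)\big)$.*

*Proof.* At the starting point, $r=nc/\mu$ and $|\zeta_i|\le n\ell_i\le nt_iH_{ii}\le2n^2\Gamma/\mu\le1/\beta$. So the initial triple is centered.

Suppose that iteration $j$ starts from a centered triple. Then $t/2\le t'\le4t$, so (1) and (7) bound both $\ell(t)$ and $\ell(t')$ by $32w$. By Lemma 2.5, the hypothesis of Proposition 4.4 fails with conditional probability at most $4n\exp(-N\eta^2/3)$. By the Chernoff bound, $|\mathcal I|>64NW$ has probability at most $\exp(-32NW/3)$. Together these probabilities are at most $\delta/(2j^2)$, and their sum over $j$ is less than $\delta$.

Outside these events, Proposition 4.4 shows that all iterates are centered. Proposition 4.2 and $\eta^{-1}=O(\log^3n)$ then give (i).

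Each iteration reduces $\ln\mu$ by at least $\theta^2\eta/\sqrt{\bar W}$, where $(\theta^2\eta)^{-1}=O(\log^5n)$. By (7), the algorithm has stopped once $\mu\le\varepsilon/(8n)$. Restricting $f$ to the coordinate axes shows that $\Gamma\le\Delta_f$. This proves the iteration bound in (ii), and the accuracy follows from (8). ∎

Part (i) is local in $\mu$: only noise of variance about $\mu\log n$ matters. Under strict complementarity and second-order sufficiency, the inactive set is stable under small perturbations. Then $k(\sigma_\mu)$ tends to the number of inactive variables at $x^*$, and the asymptotic system size of [1] is recovered up to logarithmic factors. In the example of Theorem 3.3(ii) with $j=1$, the rank of $H$ is of order $\sqrt n$, whereas $k=O(\log n)$.

## 5 Conclusions

For convex quadratic problems, a count of inactive variables controls the reduced system at every value of the barrier parameter, provided that the count is averaged over noise. The worst-case order is about $\sqrt{nk}$ on the ordinary trajectory. With barrier weights that follow the leverage scores, order $\tilde O(k)$ suffices, and $k$ also replaces $n$ in the iteration bound.

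The number $k$ can be much larger than the number of inactive variables at the unperturbed solution, for instance when many multipliers are nearly zero. Theorem A.1 bounds this effect. The lower bound in Theorem 3.3 concerns the approximation (4), not every way of solving (3). The logarithmic factors are large, and no numerical experiments have been carried out. Nonquadratic objectives and rounding errors are not covered.

## Appendix

### A.1 Infinite upper bounds

Consider (P), with the variables scaled so that $H_{ii}\le1$. Suppose that a number $R>0$ with $e^Tx^*\le R$ is known. Let $\lambda^*=\nabla f(x^*)$. For $\underline\lambda>0$, let $m(\underline\lambda)$ be the number of indices with $\lambda_i^*<\underline\lambda$. We apply Algorithm 1 to
$$
\text{minimize }\ \hat f(x,x_0)=f(x)+\tfrac12(e^Tx+x_0-R)^2\qquad\text{subject to }\ (x,x_0)\in[0,R]^{n+1}. \tag{A.1}
$$
The optimal value is $f^*$, and $f\le\hat f$. Hence an $\varepsilon$-optimal point of (A.1) gives an $\varepsilon$-optimal point of (P). Also $\Delta_{\hat f}=O(n^2R^2+nR\|c\|_\infty)$.

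**Theorem A.1.** *Under Assumption 1, let $k$ refer to (P). Then Theorem 4.5 applies to (A.1) with $\bar W=O(K\log^2n)$, where*
$$
K=1+\min\Big\{k,\ \ \inf_{\underline\lambda>0}\Big(m(\underline\lambda)+\frac R{\underline\lambda}\Big),\ \ \frac{R^2}\varepsilon\Big\}.
$$

*Proof.* Let $\hat V$ be the function $V$ for (A.1), and put $z=e^Tx+x_0-R$, so that $e^Tx\le R+z$. Let $\xi_0$ be a further independent standard Gaussian variable. Subtracting terms of mean zero gives
$$
\hat V(\sigma)=\mathbb E\max\big\{\sigma\xi^TB(x-x^*)-(f(x)-f^*)+\sigma\xi_0z-\tfrac12z^2\big\},
$$
where the maximum is over the feasible set of (A.1). We estimate this in three ways and use (8) each time.

*First bound.* Maximizing separately over $x\ge0$ and $z\in\mathbb R$ gives $\hat V(\sigma)\le V(\sigma)+\sigma^2/2\le\sigma^2(k+1)$.

*Second bound.* Let $\mathcal S=\{i:\lambda_i^*<\underline\lambda\}$, which contains the support of $x^*$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}B_{\mathcal S}$, and put $G=\max_i|b_i^T(I-\Pi)\xi|$. Since $\|b_i\|\le1$, we have $\mathbb EG^2=O(\log n)$. Moreover,
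$$
f(x)-f^*\ge\underline\lambda\sum_{i\notin\mathcal S}x_i+\tfrac12\|B(x-x^*)\|^2,\qquad
\xi^TB(x-x^*)\le\|\Pi\xi\|\,\|B(x-x^*)\|+G\sum_{i\notin\mathcal S}x_i .
$$
With $A=\max\{\sigma G-\underline\lambda,0\}$, it follows that
$$
\hat V(\sigma)\le\tfrac12\sigma^2|\mathcal S|+\mathbb E\max_z\big\{A(R+z)+\sigma\xi_0z-\tfrac12z^2\big\}
=\tfrac12\sigma^2(|\mathcal S|+1)+R\,\mathbb EA+\tfrac12\mathbb EA^2 .
$$
Now $A\le\sigma G$ and $A\le\sigma^2G^2/(4\underline\lambda)$. Hence $\hat V(\sigma)/\sigma^2=O\big(|\mathcal S|+(1+R/\underline\lambda)\log n\big)$.

*Third bound.* Use $f(x)\ge f^*$ and $\xi^TBx\le(R+z)\max_i|b_i^T\xi|$. The same maximization over $z$ gives $\hat V(\sigma)=O(\sigma R\sqrt{\log n}+\sigma^2\log n)$. By (8), $W=O(\log^2n+R\log n/\sqrt\mu)$. In every iteration performed, $1/\mu<2W/\varepsilon$. Therefore $W=O\big((1+R^2/\varepsilon)\log^2n\big)$. ∎

Under strict complementarity, let $\underline\lambda$ be the smallest positive multiplier. Then $m=m(\underline\lambda)$ is exactly the number of inactive variables at $x^*$. In this case (P) is solved in $\tilde O\big(\sqrt{1+m+R/\underline\lambda}\,\log(n\Delta_{\hat f}/\varepsilon)\big)$ iterations, with reduced systems of order $\tilde O(1+m+R/\underline\lambda)$, however ill-conditioned the reduced Hessian is.
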